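# An Identifiability Analysis of In-context Task Retrieval: Which Prompt Lengths Does Pretraining Determine?

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner is pretrained on short prompts, yet its task retrieval is analyzed on arbitrarily long ones. We ask which long-prompt predictions of a Bayes-optimal learner are determined by its short-prompt predictions. For the Gaussian mixture model with task-dependent inputs, we find every prior, Gaussian or not, whose Bayes predictor minimizes the same pretraining loss on sequences of $K\ge3$ samples. The answer is arithmetic. Let $\delta$ be the ratio of task variance to sample variance for the inputs. If $\delta$ is irrational, or if the task centers are not spread over equally spaced parallel hyperplanes, the zero-, one- and two-shot predictors determine all the others. Otherwise, with $\delta=p/q$ in lowest terms, the $k$-shot predictor is determined exactly when $q+(k+1)p$ divides $\operatorname{lcm}(q+p,\dots,q+Kp)$. We prove matching upper and lower bounds on the remaining ambiguity at every length. It is uniformly exponentially small in $K$ when $p=1$, and unbounded when $p\ge2$. Training the model to predict inputs as well as labels removes it.

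## 1 Introduction

In-context learning (ICL) is often explained as Bayesian inference over a prior on tasks acquired in pretraining (Xie et al., 2022; Raventós et al., 2023). The paper *A Theoretical Analysis of In-context Task Retrieval and Learning*, cited below as [TRL], gives a tractable model of this kind; see also Lin & Lee (2024). A task consists of an input mean $\mu$ and a regression vector $w$, drawn jointly from a Gaussian mixture. Demonstrations re-weight the mixture components, which accounts for task retrieval, and shift them, which accounts for task learning.

Retrieval in this model uses the distribution of the inputs. The pretraining loss, however, scores only the labels, and only on prompts with fewer than $K$ demonstrations. It splits into $K$ separate problems, one for each prompt length. This raises a question. *If a Bayesian learner solves all $K$ problems perfectly, must it have the right prior? If not, at which longer lengths must it still make the right predictions?*

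A small example shows the form of the answer. Take dimension one, components centered at $\pm(1,1)$, and unit variances. Multiply the prior density by $1+\cos(12\pi\mu)$ and renormalize. The $k$-shot Bayes predictor is unchanged for
$$k=0,\ 1,\ 2,\ 4,\ 10,$$
and changes for every other $k$. Conversely, *every* prior that reproduces the zero-, one- and two-shot predictors also reproduces the four-shot and ten-shot predictors.

Our contributions are the following.

- We classify all priors whose Bayes predictor minimizes the pretraining loss. They are periodic modulations of the true prior, with a prescribed phase for each component (Theorem 4).
- We find exactly which prompt lengths pretraining determines (Theorem 5). Among the five regular polyhedra used in the experiments of [TRL], two priors are identified at $K=3$ and three are identified at no finite $K$.
- We compute the largest possible disagreement in component re-weighting, up to constants, at every length (Theorem 6). In some cases a perfectly pretrained learner can be made to retrieve any chosen task on long prompts (Corollary 7).
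- We show that adding one input-prediction term to the loss always identifies the prior (Proposition 8).

## 2 Related Work

**Bayesian Accounts of ICL** The posterior and risk bounds of [TRL] and Lin & Lee (2024) are derived for a learner that holds the true prior. Wakayama & Suzuki (2025) and Azizian & Hasan (2025) study generalization and task identification for Bayesian in-context predictors. Kobialka et al. (2026) study prior-fitted networks whose prior couples the feature law with the label law. We consider the inverse problem of recovering the prior, or its longer predictors, from the short predictors. We know of no earlier treatment of it in this model.

**Identifiability of Mixtures** Softmax-gated mixtures of experts are identifiable only up to a common translation of the gating parameters (Jiang & Tanner, 1999; Nguyen et al., 2023). This is the closest statistical result we know. It concerns one conditional law and finite parametric competitors. We allow arbitrary competitors and link the predictors at different lengths. Lemma 2 uses two classical tools: Tweedie's formula (Robbins, 1956), and the Cramér–Wold argument familiar from random coefficient regression (Beran & Millar, 1994).

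**Periodic Ambiguities** Multiplying a Gaussian by a periodic function is the idea behind the indeterminacy of the lognormal moment problem (Stieltjes, 1894; Heyde, 1963). A dichotomy between rational and irrational parameters also occurs when a wave is reconstructed from three snapshots (Gonzalez et al., 2023). That problem is linear and the wave itself is observed, whereas a predictor reveals only ratios of Gaussian convolutions. These works are analogies, and our proofs do not use their results.

## 3 Pretraining: Generative Model and Twin Priors

### 3.1 Generative Model

Both assumptions follow [TRL], except that we explicitly require distinct centers.

**Assumption 1** (Pretraining sequences). *A task $(\mu,w)\in\mathbb R^d\times\mathbb R^d$ is drawn from a prior. Given the task, the samples are i.i.d., with $x_i\sim\mathcal N(\mu,\sigma_x^2I)$ and $y_i\mid x_i\sim\mathcal N(\langle w,x_i\rangle,\sigma_y^2)$. Here $\sigma_x,\sigma_y>0$ are fixed.*

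**Assumption 2** (True prior). *The true prior is*
$$P=\sum_{\beta=1}^M\pi_\beta\,\mathcal N(\mu_\beta,\sigma_\mu^2I)\otimes N_\beta,\qquad N_\beta=\mathcal N(w_\beta,\sigma_w^2I),$$
*where $M\ge2$ and $\pi_\beta,\sigma_\mu,\sigma_w>0$. The $\mu_\beta$ are distinct unit vectors, and so are the $w_\beta$.*

Write $\mathcal S_k=[x_1,y_1,\dots,x_k,y_k]$. The $k$-shot prompt $\mathcal S_k\oplus x_{k+1}$ has **length** $n=k+1$ and input mean $\bar x=\frac1n\sum_{i\le n}x_i$. Let $\varphi_t$ be the centered Gaussian density with covariance $tI$, and put
$$\delta=\frac{\sigma_\mu^2}{\sigma_x^2},\qquad b_n=\frac1{1+n\delta},\qquad s_n=\sigma_\mu^2b_n .$$
Within component $\beta$, the posterior of $\mu$ is Gaussian with mean $b_n\mu_\beta+(1-b_n)\bar x$ and covariance $s_nI$.

### 3.2 Pretraining Objective and Twins

A *prior* is any Borel probability measure $Q$ on tasks with $\mathbb E_Q\|w\|<\infty$. Its predictor is
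$$\mathcal F^Q(\mathcal S_k\oplus x_{k+1})=\mathbb E_Q[\langle w,x_{k+1}\rangle\mid\mathcal S_k\oplus x_{k+1}].$$
Bayes' formula defines it as a continuous function of the prompt. The pretraining objective is
$$\mathcal L(\mathcal F)=\frac1K\sum_{k=0}^{K-1}\mathbb E_P\big(\mathcal F(\mathcal S_k\oplus x_{k+1})-y_{k+1}\big)^2 .$$

**Definition.** A prior $Q$ *agrees at length $n$* if $\mathcal F^Q=\mathcal F^P$ on all prompts of length $n$. It is a *$K$-twin* if it agrees at lengths $1,\dots,K$. A length is *determined* if every $K$-twin agrees there.

The excess loss of $\mathcal F^Q$ is its mean squared distance from $\mathcal F^P$, and prompts have positive density. Hence the $K$-twins are exactly the priors whose predictors minimize $\mathcal L$.

### 3.3 Geometry of the Centers

Let $\Lambda$ be the additive group generated by the differences $\mu_\beta-\mu_\alpha$. Let $V$ be its real span, and let
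$$\Lambda^*=\{\xi\in V:\langle\xi,\lambda\rangle\in\mathbb Z\text{ for all }\lambda\in\Lambda\}.$$
We call the centers **layered** if $\Lambda^*\neq\{0\}$. This means that they lie on a family of equally spaced parallel hyperplanes and occupy at least two of them. Affinely independent centers are always layered.

The group $\Lambda^*$ is discrete because $\Lambda$ spans $V$. In the layered case, fix a shortest nonzero $\xi_0\in\Lambda^*$. Minimality gives $\langle\xi_0,\Lambda\rangle=\mathbb Z$.

## 4 Analysis of the Posterior under a Twin

We first compute the posterior for a special family of priors (Sec. 4.1). We then show that agreement forces membership in this family (Sec. 4.2), and deduce the classification (Sec. 4.3).

### 4.1 Modulated Priors

A prior is *modulated* if
$$Q(d\mu,dw)=\sum_\beta\pi_\beta\,\varphi_{\sigma_\mu^2}(\mu-\mu_\beta)\,h_\beta(d\mu)\,N_\beta(dw)\tag{1}$$
for nonzero, nonnegative, locally finite measures $h_\beta$. These are unique, since the $N_\beta$ are linearly independent. Taking every $h_\beta$ to be Lebesgue measure gives $P$.

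By [TRL, Lemma 1 and Corollary 2], $\mathcal F^P=\sum_\beta\tilde\pi_\beta\langle\tilde w_\beta,x_n\rangle$. Here $\tilde\pi_\beta$ is the posterior weight of component $\beta$ and, with $\delta_w=\sigma_w^2/\sigma_y^2$,
$$\tilde w_\beta=A\Big(w_\beta+\delta_w\sum_{i<n}x_iy_i\Big),\qquad A=\Big(I+\delta_w\sum_{i<n}x_ix_i^\top\Big)^{-1}.\tag{2}$$

**Lemma 1.** *For a modulated prior, $\mathcal F^Q=\sum_\beta\tilde\pi^Q_\beta\langle\tilde w_\beta,x_n\rangle$, where the posterior weights satisfy*
$$\tilde\pi^Q_\beta\propto\tilde\pi_\beta H_{\beta,n}(\bar x),\qquad H_{\beta,n}(z)=(h_\beta*\varphi_{s_n})\big(b_n\mu_\beta+(1-b_n)z\big).$$
*Each $H_{\beta,n}$ is finite, positive and smooth.* (Proof in Appendix B.1.)

Thus a modulation changes only the re-weighting. Each component evaluates its smoothed modulation at its own shifted input center.

### 4.2 Agreement at One Length

Let $T_ah$ be the translate defined by $(T_ah)(B)=h(B+a)$. Call a modulated prior **aligned at length $n$** if the measure $T_{b_n\mu_\beta}h_\beta$ does not depend on $\beta$.

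**Lemma 2.** *A modulated prior aligned at length $n\ge1$ agrees at that length. Conversely, any prior that agrees at a length $n\ge2$ is modulated and aligned at length $n$.* (Proof in Appendix B.2.)

The difficulty in the converse is that the query is itself evidence about the task, so changing the query changes the posterior. We avoid this by comparing two prompts that have the same posterior and different queries.

A single length leaves a whole measure free. Choosing that measure to have density proportional to $e^{\langle a,\mu\rangle}$ translates all the centers and rescales their weights. This recovers the known ambiguity of softmax gates.

A zero-shot prompt contains no label, and needs a separate argument.

**Lemma 3.** *A prior that agrees at lengths $1$, $2$ and $3$ is aligned at length $1$.* (Proof in Appendix B.3.)

### 4.3 Classification of Twins

Let $\Gamma_K$ be the group generated by the vectors $(b_n-b_1)\lambda$, for $2\le n\le K$ and $\lambda\in\Lambda$.

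**Theorem 4.** *Let $K\ge3$. The $K$-twins are exactly the priors (1) with $h_\beta=T_{-b_1\mu_\beta}h$, where $h$ is invariant under translation by $\Gamma_K$. Such a twin agrees at length $n$ if and only if $h$ is invariant under $(b_n-b_1)\Lambda$.*

*Proof.* By Lemmas 2 and 3, the twins are the modulated priors aligned at lengths $1,\dots,K$. Alignment at length 1 says that $h_\beta=T_{-b_1\mu_\beta}h$ for a common $h$. Alignment at length $n$ then says that $T_{(b_n-b_1)\mu_\beta}h$ does not depend on $\beta$. This is invariance of $h$ under $(b_n-b_1)\Lambda$. ∎

When we specify a twin by $h$, we always rescale $h$ so that (1) has mass one.

## 5 Determined Lengths and Ambiguity Bounds

### 5.1 Determined Lengths

**Theorem 5.** *Let $K\ge3$.*

*(a) If $\delta$ is irrational or the centers are not layered, every length is determined. If also $V=\mathbb R^d$, then $P$ is the only $K$-twin.*

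*(b) Suppose the centers are layered and $\delta=p/q$ in lowest terms. Put*
$$L=\operatorname{lcm}(q+p,\ q+2p,\ \dots,\ q+Kp).$$
*Then length $n$ is determined if and only if $q+np$ divides $L$. A single $K$-twin with a smooth density disagrees at all other lengths. Moreover, $L\ge2^{K-2}$.* (Proof in Appendix C.)

The threshold $K=3$ cannot be lowered in (a). For layered centers and any $\delta$, Appendix C gives a 2-twin that disagrees at length 3.

### 5.2 Ambiguity Bounds

In case (b), we measure the disagreement through the log-odds of retrieval:
$$\Delta_n=\sup\left|\log\frac{\tilde\pi^Q_\alpha}{\tilde\pi^Q_\beta}-\log\frac{\tilde\pi_\alpha}{\tilde\pi_\beta}\right|.$$
The supremum is over all $K$-twins, all prompts of length $n$, and all $\alpha,\beta$. Define
$$e_n=\frac{L}{q+np},\qquad\theta_n=\frac{e_n-e_1}{p},\qquad\omega_n=\frac{2\pi^2\|\xi_0\|^2\sigma_\mu^2L^2}{p^2q\,(q+np)} .$$

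**Theorem 6.** *In the setting of Theorem 5(b), there are $c,C>0$, depending only on $\mu_1,\dots,\mu_M$, such that for every $n\ge1$*
$$c\,\frac{\operatorname{dist}(\theta_n,\mathbb Z)}{\exp(\omega_n)-1}\ \le\ \Delta_n\ \le\ C\,\frac{\operatorname{dist}(\theta_n,\mathbb Z)}{\exp(\omega_n)-1}.$$
*One twin achieves the lower bound for all $n$. Every twin satisfies $|\mathcal F^Q-\mathcal F^P|\le\frac12\Delta_n\|x_n\|$ on every prompt of length $n$.* (Proof in Appendix D.)

The numerator vanishes exactly at the determined lengths. With the other parameters fixed, the denominator is large until $n$ is of order $L^2\ge4^{K-2}$. So all twins remain close to the true predictor over a range exponentially longer than the pretraining sequences. Beyond that range, their behavior depends on the numerator of $\delta$.

**Corollary 7.** *In the setting of Theorem 5(b):*

*(a) If $p=1$, then $\sup_n\Delta_n$ is of order $q/(\sigma_\mu^2L)$, with constants depending only on the centers.*

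*(b) If $p\ge2$, then $\Delta_n=\Theta(n)$ as $n\to\infty$.*

*(c) Let $p\ge2$ and let the $\mu_\beta$ be affinely independent. For any task $(\mu^*,w^*)$ and any index $\alpha$, there is a $K$-twin with $\tilde\pi^Q_\alpha\to1$ along every sequence of prompts satisfying $n\to\infty$, $\bar x\to\mu^*$ and $y_i=\langle w^*,x_i\rangle$. If the query is a fixed $x$ orthogonal to the demonstration inputs, its prediction tends to $\langle w_\alpha,x\rangle$.* (Proof in Appendix E.)

Part (c) applies almost surely to the test prompts of [TRL, Assumption 4], even when they come exactly from a clean task other than $\alpha$. Under $P$, the retrieval odds converge to finite limits [TRL, Sec. 4.3]. Under the hypotheses of (c), no finite pretraining length enforces this saturation.

### 5.3 Predicting the Inputs

The ambiguity is caused by leaving the input tokens out of the loss.

**Proposition 8.** *Suppose $Q$ agrees at some length $n\ge2$, and $\mathbb E_Q[x_{n+1}\mid\mathcal S_n]=\mathbb E_P[x_{n+1}\mid\mathcal S_n]$ for all $\mathcal S_n$. Then $Q=P$.* (Proof in Appendix E.)

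In particular, optimal prediction of the two tokens $y_2$ and $x_3$ identifies the prior, for all centers and all $\delta$.

## 6 Regular Polyhedra

The Transformer experiments of [TRL, Fig. 7] place the centers at the vertices of the five regular polyhedra, with $\delta=1/16$.

After rotation and scaling, the tetrahedron, octahedron and cube have integer vertices, so they are layered. For the other two solids, let $\phi$ be the golden ratio. Up to scale, the icosahedron consists of the cyclic permutations of $(0,\pm1,\pm\phi)$. The dodecahedron consists of $(\pm1,\pm1,\pm1)$ and the cyclic permutations of $(0,\pm\phi^{-1},\pm\phi)$. In both cases $\Lambda$ contains $2$ and $2\phi$ times each coordinate vector. Since $\phi$ is irrational, $\Lambda^*=\{0\}$. Theorem 5 gives the following.

| Centers | Prior identified? | Determined $k$-shot predictors |
|---|---|---|
| Icosahedron, dodecahedron | Yes, for every $K\ge3$ | All |
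| Tetrahedron, octahedron, cube | For no finite $K$ | Those with $k+17$ dividing $\operatorname{lcm}(17,\dots,K+16)$ |

For example, take the tetrahedron with $K=32$, so that pretraining covers up to 31 shots. The 33-, 34- and 35-shot predictors are determined. The 32-shot and 36-shot predictors are not, because neither 49 nor 53 divides $\operatorname{lcm}(17,\dots,48)$. Here $p=1$, so by Corollary 7(a) the disagreements are extremely small.

Changing $\sigma_\mu/\sigma_x$ from $0.25$ to $0.3$ gives $\delta=9/100$. Corollary 7(c) then applies, and a twin can eventually retrieve any of the four tasks.

## 7 Conclusion

We classified the Bayesian learners that are optimal for label-only pretraining on a Gaussian mixture of tasks. Either three prompt lengths determine all lengths, or a divisibility rule selects finitely many determined lengths. In the second case we found the size of the ambiguity at every length.

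The analysis has four limitations.

(i) It concerns exact minimizers. For any $\delta$, modulating one component by $1+\frac12\cos\langle\xi,\mu\rangle$ changes the log-odds at lengths up to $K$ by at most $\exp(-s_K\|\xi\|^2/2)$. Identification is therefore not stable in total variation.

(ii) It concerns predictors that are Bayes-optimal for some prior. We make no claim about how trained Transformers extrapolate.

(iii) A large change in the retrieval weights has little effect on the prediction once the demonstrations pin down $w$ in the direction of the query.

(iv) We leave open whether $K=2$ suffices when the centers are not layered.

## A Proof Tools

Put $t_n=\sigma_x^2/n$ and $v_n=\sigma_\mu^2+t_n$. We use the following standard facts.

**A.1 Gaussian products.** As a function of $\mu$, the likelihood of $n$ inputs is proportional to $\varphi_{t_n}(\bar x-\mu)$. Completing the square gives
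$$\varphi_{\sigma_\mu^2}(\mu-\mu_\beta)\,\varphi_{t_n}(z-\mu)=\varphi_{v_n}(z-\mu_\beta)\,\varphi_{s_n}\big(b_n\mu_\beta+(1-b_n)z-\mu\big).$$

**A.2 Deconvolution.** Gaussian convolution is injective on finite signed measures, by the Fourier transform. It is also injective on nonnegative measures $h$ for which $h*\varphi_s$ is finite everywhere. Indeed, $h*\varphi_s$ determines the everywhere finite Laplace transform of the finite measure $\varphi_sh$.

**A.3 Kronecker's theorem.** A subgroup $\Lambda$ of $V$ is dense in $V$ if and only if $\Lambda^*=\{0\}$.

**A.4 Theta function.** Let $\omega>0$ and $r_j=\exp(-(2j-1)\omega)$. Poisson summation and Jacobi's triple product give, up to a positive factor independent of $a$,
$$\sum_{j\in\mathbb Z}\exp\big(-\pi^2(a-j)^2/\omega\big)\ \propto\ \prod_{j\ge1}\big(1+2r_j\cos2\pi a+r_j^2\big).$$

## B Proofs of the Posterior Lemmas

### B.1 Proof of Lemma 1

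Let $\nu_\beta=\pi_\beta\varphi_{\sigma_\mu^2}(\cdot-\mu_\beta)h_\beta$, a finite nonzero measure. By A.1,
$$(\nu_\beta*\varphi_{t_n})(z)=\pi_\beta\,\varphi_{v_n}(z-\mu_\beta)\,H_{\beta,n}(z).\tag{3}$$
Hence $H_{\beta,n}$ is finite, positive and smooth.

Within each component, $\mu$ and $w$ are independent. The likelihood is a function of $\mu$ times a function of $w$. So the posterior of $w$ within a component is the same as under $P$. By (3), the unnormalized weight of the component is its weight under $P$ multiplied by $H_{\beta,n}(\bar x)$. ∎

### B.2 Proof of Lemma 2

We have $H_{\beta,n}(z)=\big((T_{b_n\mu_\beta}h_\beta)*\varphi_{s_n}\big)((1-b_n)z)$ and $b_n\ne1$. By A.2, alignment at length $n$ is equivalent to $H_{\beta,n}$ being independent of $\beta$. The first claim follows from Lemma 1.

Now let $Q$ be any prior that agrees at a length $n\ge2$.

**Step 1: the law of $w$ given the input mean.** Let $Q_z$ be the $w$-marginal of $\varphi_{t_n}(z-\mu)Q(d\mu,dw)$, normalized to mass one. It has a finite first moment. Define $P_z$ in the same way.

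Fix $z,u\in\mathbb R^d$ and $y\in\mathbb R$. For $\varepsilon=\pm1$, consider the prompt
$$(x_1,y_1)=(\varepsilon u,\varepsilon y),\qquad(x_i,y_i)=(0,0)\ \text{ for }1<i<n,\qquad x_n=nz-\varepsilon u.$$
Both prompts have $\bar x=z$. Both give the same posterior for $w$, proportional to $\varphi_{\sigma_y^2}(y-\langle w,u\rangle)Q_z(dw)$. Call its mean $m^Q$, and define $m^P$ likewise.

Agreement gives $\langle nz-\varepsilon u,\,m^Q-m^P\rangle=0$ for both signs. Subtracting yields $\langle u,m^Q\rangle=\langle u,m^P\rangle$.

Let $f^Q(y)=\int\varphi_{\sigma_y^2}(y-\langle w,u\rangle)Q_z(dw)$. Differentiating gives Tweedie's formula,
$$\langle u,m^Q\rangle=y+\sigma_y^2(\log f^Q)'(y).$$
So the positive probability densities $f^Q$ and $f^P$ have the same logarithmic derivative, and are equal. By A.2, $\langle w,u\rangle$ has the same law under $Q_z$ and $P_z$. Since $u$ is arbitrary, the Cramér–Wold theorem gives $Q_z=P_z$.

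**Step 2: the form of $Q$.** Let $H(z)>0$ be the ratio of the densities of $\bar x$ under $Q$ and $P$. By Step 1, the law of $(\bar x,w)$ under $Q$ is
$$\sum_\beta H(z)\,\pi_\beta\,\varphi_{v_n}(z-\mu_\beta)\,dz\,N_\beta(dw).\tag{4}$$
The densities of the $N_\beta$ are linearly independent. Inverting their Gram matrix gives bounded functions $f_\beta$ with $\int f_\beta\,dN_\alpha=\mathbf 1\{\alpha=\beta\}$. Define finite signed measures
$$\nu_\beta(B)=\int\mathbf 1_B(\mu)f_\beta(w)\,dQ.$$
Integrating $f_\beta$ against (4) gives $\nu_\beta*\varphi_{t_n}=H\pi_\beta\varphi_{v_n}(\cdot-\mu_\beta)$. In particular, $\nu_\beta\neq0$. Also, $Q$ and $\sum_\beta\nu_\beta\otimes N_\beta$ have the same Gaussian convolution in $\mu$. Taking Fourier transforms shows that they are equal.

**Step 3: positivity and alignment.** For every Borel set $B$, the continuous function $\sum_\beta\nu_\beta(B)\varphi_{\sigma_w^2}(w-w_\beta)$ is the density of a nonnegative measure, so it is nonnegative. Put $w=Rw_\alpha$, divide by $\varphi_{\sigma_w^2}(w-w_\alpha)$, and let $R\to\infty$. Since the $w_\beta$ are distinct unit vectors, this gives $\nu_\alpha(B)\ge0$.

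Thus $Q$ is modulated. Comparison with (3) shows that $H_{\beta,n}=H$ for all $\beta$, so $Q$ is aligned at length $n$. ∎

### B.3 Proof of Lemma 3

By Lemma 2, $Q$ is modulated and aligned at lengths 2 and 3. The common measure $T_{b_2\mu_\beta}h_\beta$ is therefore invariant under $(b_3-b_2)\Lambda$, and so is each $h_\beta$. Hence each $H_\beta:=H_{\beta,1}$ is invariant under $\rho\Lambda$, where $\rho=(b_3-b_2)/(1-b_1)\ne0$.

For a zero-shot query $x$, we have $\tilde w_\beta=w_\beta$ and $\tilde\pi_\beta\propto\pi_\beta\exp(\langle\mu_\beta,x\rangle/v_1)$. Clearing denominators in $\mathcal F^Q(x)=\mathcal F^P(x)$ gives
$$\sum_{\alpha<\beta}\pi_\alpha\pi_\beta\exp\Big(\frac{\langle\mu_\alpha+\mu_\beta,x\rangle}{v_1}\Big)\big(H_\beta(x)-H_\alpha(x)\big)\langle w_\beta-w_\alpha,x\rangle=0.\tag{5}$$

The centers lie on a sphere, so each is a vertex of their convex hull. Let $\{\alpha,\beta\}$ be an edge of this polytope; if $M=2$, take the whole segment. There is $\gamma\in V$ such that $\langle\cdot,\gamma\rangle$ is maximized over the centers exactly at $\mu_\alpha$ and $\mu_\beta$. Therefore
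$$\langle\mu_\alpha+\mu_\beta,\gamma\rangle>\langle\mu_{\alpha'}+\mu_{\beta'},\gamma\rangle$$
for every other pair of distinct indices. These inequalities define an open cone in $V$. The rational span of $\rho\Lambda$ is dense in $V$, so after clearing denominators we may take $\gamma\in\rho\Lambda$ in this cone.

Replace $x$ by $x+j\gamma$ in (5), with $j$ a positive integer. The values of all the functions $H_\beta$ are unchanged. Divide by the exponential belonging to $\{\alpha,\beta\}$ and let $j\to\infty$. Every other term tends to zero, so
$$\big(H_\beta(x)-H_\alpha(x)\big)\langle w_\beta-w_\alpha,\,x+j\gamma\rangle\to0 .$$
This expression is affine in $j$, so it vanishes identically, including at $j=0$. Thus $H_\alpha=H_\beta$ off a hyperplane, and by continuity everywhere.

The edge graph of a polytope is connected, so all the $H_\beta$ coincide. This is alignment at length 1. ∎

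## C Proof of Theorem 5

**Part (a).** We have
$$\frac{b_3-b_1}{b_2-b_1}=\frac{2(1+2\delta)}{1+3\delta}.\tag{6}$$
If $\delta$ is irrational, so is this ratio. The closure of $\Gamma_K$ then contains $\mathbb R\lambda$ for every $\lambda\in\Lambda$, and so equals $V$. If the centers are not layered, $(b_2-b_1)\Lambda$ is already dense in $V$ by A.3.

The translations preserving a locally finite measure form a closed group, as one sees by testing against compactly supported continuous functions. So the measure $h$ of Theorem 4 is $V$-invariant, and the twin agrees at every length. If $V=\mathbb R^d$, then $h$ is a multiple of Lebesgue measure and $Q=P$.

**Part (b): the period.** The numbers $e_1,\dots,e_K$ are integers with greatest common divisor 1, by the definition of $L$. Let $g$ be the greatest common divisor of $e_2-e_1,\dots,e_K-e_1$. Then $\gcd(g,e_1)=1$. We claim that $g=p$.

Whenever $e_n$ is an integer, $e_nq\equiv L\pmod p$. Since $p$ and $q$ are coprime, this gives
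$$e_n\in\mathbb Z\ \Longrightarrow\ e_n\equiv e_1\pmod p\qquad\text{for all }n\ge1.\tag{7}$$
Hence $p\mid g$. Reducing $e_1(q+p)=e_2(q+2p)$ modulo $g$ gives $g\mid e_1p$, so $g\mid p$. This proves the claim, and also shows that $\gcd(e_1,p)=1$.

Put $\eta=pq/L$. Since $b_n=qe_n/L$, we obtain
$$\Gamma_K=\eta\Lambda,\qquad b_n-b_1=\eta\theta_n.\tag{8}$$
By (7), $\theta_n$ is an integer if and only if $e_n$ is, that is, if and only if $q+np$ divides $L$.

**Part (b): the lengths.** If $\theta_n\in\mathbb Z$, then $(b_n-b_1)\Lambda\subseteq\Gamma_K$, and every twin agrees at length $n$.

For the converse, take
$$h(d\mu)=\big(1+\cos(2\pi\langle\xi_0,\mu\rangle/\eta)\big)\,d\mu.\tag{9}$$
This measure is $\Gamma_K$-invariant, so it defines a twin with a smooth density. Because $\langle\xi_0,\Lambda\rangle=\mathbb Z$, it is invariant under $\eta\theta_n\Lambda$ only if $\theta_n\in\mathbb Z$. By Theorem 4, this twin disagrees at every other length.

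**Part (b): the size of $L$.** We use the integral argument of Nair (1982). Let $m=\lfloor(K-1)/2\rfloor$. Then
$$\sum_{j=0}^m\binom mj\frac{(-1)^j}{q+(m+1+j)p}=\int_0^1t^{q+p-1}\big(t^p(1-t^p)\big)^m\,dt\in(0,4^{-m}].$$
The left side is an integer multiple of $1/L$. Hence $L\ge4^m\ge2^{K-2}$. ∎

**The case $K=2$.** For layered centers and any $\delta$, use (9) with $\eta=b_1-b_2$, and set $h_\beta=T_{-b_1\mu_\beta}h$. This prior is aligned at lengths 1 and 2. The ratio (6) lies in $(4/3,2)$, so it is not an integer, and the prior is not aligned at length 3. By Lemma 2, it is a 2-twin that disagrees at length 3.

## D Proof of Theorem 6

### D.1 Reduction to a Periodic Function

For the twin defined by $h$, Lemma 1 and (8) give
$$H_{\beta,n}(z)=(h*\varphi_{s_n})\big(\eta\theta_n\mu_\beta+(1-b_n)z\big).\tag{10}$$
Put $G(u)=(h*\varphi_{s_n})(\eta u)$ and $s=s_n/\eta^2$. Then $G$ is the convolution of $\varphi_s$ with a nonnegative $\Lambda$-invariant measure, and
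$$\omega:=\omega_n=2\pi^2\|\xi_0\|^2s.$$
Choose $\vartheta\in[-\frac12,\frac12]$ congruent to $\theta_n$ modulo 1. The input mean $z$ is arbitrary and $G$ is $\Lambda$-periodic. Therefore
$$\Delta_n=\sup_{h,u,\lambda}\big|\log G(u+\vartheta\lambda)-\log G(u)\big|,\tag{11}$$
where $\lambda$ ranges over the differences $\mu_\alpha-\mu_\beta$. These satisfy $\|\lambda\|\le2$.

### D.2 Upper Bound

By (11), it suffices to show that $|\langle\nabla\log G,\lambda\rangle|\le C/(\exp(\omega)-1)$.

*Small $\omega$.* The function $\log G(u)+\|u\|^2/(2s)$ is the logarithm of a Laplace transform, so it is convex. Hence
$$0=\log G(u\pm\lambda)-\log G(u)\ge\pm\langle\nabla\log G(u),\lambda\rangle-\frac{\|\lambda\|^2}{2s}.$$
It follows that
$$|\langle\nabla\log G,\lambda\rangle|\le\frac2s=\frac{4\pi^2\|\xi_0\|^2}{\omega}.$$
This gives the required bound on any fixed range $0<\omega\le\omega_0$.

*Large $\omega$.* Fix $u$ and integrate out the directions orthogonal to $V$. The function $v\mapsto G(u+v)$ on $V$ is then the Gaussian convolution of a nonnegative $\Lambda$-invariant measure on $V$. That measure is locally finite because $G$ is finite.

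Expand the measure in a Fourier series with respect to a lattice of full rank in $V$ contained in $\Lambda$. Invariance under all of $\Lambda$ makes the coefficients outside $\Lambda^*$ vanish. Nonnegativity bounds every coefficient by the zeroth. Hence
$$G(u+v)\propto1+\sum_{\xi\in\Lambda^*\setminus\{0\}}a_\xi\exp\Big(-\omega\frac{\|\xi\|^2}{\|\xi_0\|^2}+2\pi i\langle\xi,v\rangle\Big),\qquad|a_\xi|\le1.$$
For $\omega\ge1$, the sum and its gradient are bounded by $C'\exp(-\omega)$, with $C'$ depending only on $\Lambda$. Choose $\omega_0\ge1$ with $C'\exp(-\omega_0)\le\frac12$. For $\omega\ge\omega_0$ we get $|\langle\nabla\log G,\lambda\rangle|\le4C'\exp(-\omega)$, as required.

### D.3 Lower Bound

Assume $\vartheta\ne0$. Let $h$ be surface measure on the union of the hyperplanes $\langle\xi_0,\mu\rangle\in\eta\mathbb Z$. It defines a twin that does not depend on $n$. For this twin, $G(u)\propto\Theta(\langle\xi_0,u\rangle)$, where $\Theta(a)$ denotes the series in A.4.

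If $\frac14\le|a|\le\frac12$, then $\cos2\pi a\le0$. By A.4,
$$\log\frac{\Theta(0)}{\Theta(a)}\ge\sum_{j\ge1}\log\frac{(1+r_j)^2}{1+r_j^2}\ge\sum_{j\ge1}\log(1+r_j)\ge\frac12\sum_{j\ge1}r_j\ge\frac1{4(\exp(\omega)-1)}.$$

Choose $\lambda_0\in\Lambda$ with $\langle\xi_0,\lambda_0\rangle=1$, and write it as a sum of $R$ differences of centers. The number $R$ depends only on the centers. Put $J=\lfloor1/(2|\vartheta|)\rfloor$, so that $\frac14\le J|\vartheta|\le\frac12$.

We can pass from $0$ to $J\vartheta\lambda_0$ in $JR$ steps of the kind appearing in (11). Thus $JR\,\Delta_n\ge\log\big(\Theta(0)/\Theta(J\vartheta)\big)$, which gives
$$\Delta_n\ge\frac{|\vartheta|}{2R\,(\exp(\omega)-1)}.$$

### D.4 Predictions

Fix a prompt and let $a_\beta=\log H_{\beta,n}(\bar x)$. These numbers lie in an interval of length $\Delta_n$. Interpolate between $\tilde\pi$ and $\tilde\pi^Q$ by weights proportional to $\tilde\pi_\beta\exp(ta_\beta)$, for $0\le t\le1$.

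The $\ell^1$ norm of the derivative in $t$ is the mean absolute deviation of $a_\beta$ under these weights, which is at most $\Delta_n/2$. So $\|\tilde\pi^Q-\tilde\pi\|_1\le\Delta_n/2$. By (2),
$$\mathcal F^Q-\mathcal F^P=\sum_\beta(\tilde\pi^Q_\beta-\tilde\pi_\beta)\langle Aw_\beta,x_n\rangle,$$
and $\|Aw_\beta\|\le1$. The last claim of the theorem follows. ∎

## E Proofs of Corollary 7 and Proposition 8

**Corollary 7(a).** For $p=1$, we have $\operatorname{dist}(\theta_n,\mathbb Z)\le e_n$ and $\exp(\omega_n)-1\ge\omega_n$. Both are asymptotic equalities as $n\to\infty$. Moreover,
$$\frac{e_n}{\omega_n}=\frac{q}{2\pi^2\|\xi_0\|^2\sigma_\mu^2L}.$$
Theorem 6 gives the claim.

**Corollary 7(b).** We have $\theta_n\to-e_1/p$. This limit is not an integer, because $\gcd(e_1,p)=1$ and $p\ge2$. Since $\omega_n$ is of order $1/n$, Theorem 6 shows that $\Delta_n$ is of order $n$.

**Corollary 7(c).** By affine independence, there is $\xi\in V$ with $\langle\xi,\mu_\beta-\mu_\alpha\rangle=1$ for all $\beta\ne\alpha$. Then $\xi\in\Lambda^*$. Put $u_0=\mu^*-b_1\mu_\alpha$, and let $h$ be surface measure on $\{\mu:\langle\xi,\mu-u_0\rangle\in\eta\mathbb Z\}$. It defines a twin.

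By (10), up to a factor independent of $\beta$,
$$H_{\beta,n}(\bar x)=\sum_{j\in\mathbb Z}\exp\big(-B_n(a_{\beta,n}-j)^2\big),$$
where
$$B_n=\frac{\eta^2}{2\|\xi\|^2s_n}\to\infty,\qquad a_{\beta,n}=\frac{\langle\xi,\ (b_n-b_1)\mu_\beta+(1-b_n)\bar x-u_0\rangle}{\eta}.$$
For $B_n\ge1$, the sum is within an absolute constant factor of $\exp(-B_n\operatorname{dist}(a_{\beta,n},\mathbb Z)^2)$. Now $a_{\alpha,n}\to0$, while $a_{\beta,n}\to-e_1/p\notin\mathbb Z$ for $\beta\ne\alpha$. So $H_{\beta,n}(\bar x)/H_{\alpha,n}(\bar x)\to0$.

Under $P$, A.1 and [TRL, Eq. 6] give
$$\log\frac{\tilde\pi_\alpha}{\tilde\pi_\beta}=\log\frac{\pi_\alpha}{\pi_\beta}+\frac{\langle\mu_\alpha-\mu_\beta,\bar x\rangle}{v_n}+\frac{\|w_\beta-w^*\|^2_{I-A}-\|w_\alpha-w^*\|^2_{I-A}}{2\sigma_w^2},$$
where $\|v\|_B^2=v^\top Bv$. This stays bounded, since $\bar x$ converges, $v_n\ge\sigma_\mu^2$ and $0\preceq A\preceq I$. Lemma 1 now yields $\tilde\pi^Q_\alpha\to1$.

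If $x$ is orthogonal to the demonstration inputs, (2) gives $\langle\tilde w_\beta,x\rangle=\langle w_\beta,x\rangle$ for every $\beta$. So the prediction tends to $\langle w_\alpha,x\rangle$. ∎

**Proposition 8.** By Lemma 2, $Q$ is modulated, and all the $H_{\beta,n}$ equal one smooth positive function $H$. By (3), the component weights given $\mathcal S_n$ are the same under $Q$ and $P$.

Within component $\beta$, Tweedie's formula gives the posterior mean of $\mu$ as $\bar x+t_n\nabla\log(\nu_\beta*\varphi_{t_n})(\bar x)$. Using (3) again,
$$\mathbb E_Q[x_{n+1}\mid\mathcal S_n]-\mathbb E_P[x_{n+1}\mid\mathcal S_n]=t_n\nabla\log H(\bar x).$$
The left side vanishes, so $H$ is constant. By A.2, all the $h_\beta$ are the same multiple of Lebesgue measure. Since $Q$ has mass one, $Q=P$. ∎
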